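# Removing Symmetries Lets SGD Escape Every Strict Saddle in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetries of a neural network create saddle points at which gradient noise vanishes in every escape direction. Ziyin, Xu and Chuang proposed *syre*, which removes symmetries with a static random bias and a slightly uneven weight decay. Their theory concerns the loss function and leaves open whether training escapes. We prove that it does. For any analytic loss, stochastic gradient descent (SGD) with syre reaches an $\epsilon$-second-order stationary point in $\epsilon^{-4}$ times polynomially many steps. This holds from every initialization, even one chosen after the perturbation is revealed. The perturbation is drawn once and may be exponentially small. We assume nothing about the directions of the gradient noise, which may have rank one. It suffices that regression labels have a density, or that a minibatch is occasionally empty. The proof shows that a trap surviving most perturbations would give a Kakeya-type family of curves inside a thin neighborhood of a hypersurface, and that no such family exists.

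## 1 Introduction

When two neurons of a network coincide, every minibatch gives them the same gradient. They remain identical even if separating them would lower the loss. Each reflection symmetry creates an invariant set of this kind, and weight decay and gradient noise can both pull training onto it (Ziyin, 2024; Chen et al., 2023).

Ziyin, Xu and Chuang (2025) address this by shifting the weights by a fixed random vector and giving each coordinate its own decay rate. They show that this destroys almost all reflection symmetries and creates a nonzero gradient at formerly symmetric points. This does not yet imply escape. A nondegenerate saddle persists under a small perturbation, and the noise might still miss its unstable direction. A trap might also be curved, depend on the data, or have no relation to a symmetry.

The general theory of saddle escape does not fill the gap. It either adds fresh noise to all coordinates or assumes that the noise already has a component along the unstable direction. That assumption is exactly what symmetry violates.

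We show that the $2d$ static random numbers of syre make the assumption unnecessary. Our contributions are:

1. We prove that the points from which SGD lingers near a saddle lie exponentially close to an algebraic hypersurface (Section 4).
2. We prove that syre prevents the noise from remaining tangent to any such hypersurface, and deduce polynomial-time escape from every initialization (Section 5).
3. We derive guarantees for the unperturbed objective, for recovery from collapse, and for continual learning (Section 6).

Section 2 gives the setting and Section 3 discusses earlier work. The proofs are in the appendix.

## 2 Training with a Static Bias

**Notation.** Norms are Euclidean or operator norms, $\|\theta\|_D^2=\theta^TD\theta$, and $\partial g$ is the Jacobian of $g$. A point is *$\epsilon$-second-order stationary* for $F$ if $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt\epsilon\,I$ there.

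Let $\xi_0,\xi_1,\dots$ be i.i.d. minibatches. Let $\ell(w,\xi)\ge0$ be a differentiable loss of the weights $w\in\mathbb R^d$, and let $L=\mathbb E_\xi\ell$. Before training, syre independently draws a bias $a\sim\mathcal N(0,\sigma_0^2I)$ and a diagonal matrix with entries $D_{ii}\sim{\rm Uniform}(1-\sigma_D,1+\sigma_D)$. The objective is
$$F(\theta)=L(a+\theta)+\gamma\|\theta\|_D^2,\qquad 0<\gamma\le1 .$$
This is the "advanced removal" loss of Ziyin et al. (2025). With learning rate $\eta$ and $A=I-2\eta\gamma D$, the update is
$$\theta_{t+1}=A\theta_t-\eta B\,\nabla\ell(a+\theta_t,\xi_t),\qquad B\in\{I,A\}. \tag{1}$$
The choice $B=I$ is plain SGD on $F$. The choice $B=A$ applies the decay after the gradient step.

Fix any bound $\Delta\ge 0$ on the initial loss and put $R=\sqrt{2(\Delta+1)/\gamma}$. Call a real function or map *$M$-regular* if it extends holomorphically, with norm at most $M$, to the complex $1/M$-neighborhood of the real ball $\|w\|\le R+2$. Throughout, $M\ge\max(d,R^2)$ is an integer larger than an absolute constant.

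**Assumption 1.** For every $\xi$, the function $\ell(\cdot,\xi)$ is $M$-regular.

Every real-analytic loss on a finite dataset satisfies this for some $M$. For networks of fixed depth built from tanh, sigmoid, GELU, SiLU, softmax attention and stabilized layer normalization, $M$ is polynomial in the size of the network, the size of the data entries, and $R$.

**Assumption 2.** One of the following holds.

- **(a) Empty batches.** With probability at least $1/M$, $\ell(\cdot,\xi)\equiv0$. The update uses $B=A$.
- **(b) Noisy labels.** Here $\xi=(x,y)$ and $\ell=\frac12\|f(w,x)-y\|^2$. The stacked batch outputs $f(\cdot,x)\in\mathbb R^b$ are $M$-regular, $b\le M$, and the conditional density of $y$ given $x$ is at most $e^M$. Either choice of $B$ is allowed.

Case (a) allows any loss and any dataset. It holds if one blank example is added to a dataset of fewer than $M$ examples that are sampled one at a time. It also holds for full-batch training in which the data gradient is occasionally skipped. The noise then has rank one. Case (b) is ordinary online regression, and the label noise may be exponentially small.

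For an accuracy $\epsilon\le1$, we use the abbreviations
$$Q=M^5,\quad P=Q^{100},\quad\lambda=\sqrt\epsilon,\quad r=\lambda/P,\quad T_e=\lceil P/(\lambda\eta)\rceil,$$
and we take hyperparameters in the range
$$e^{-M}\le\sigma_0,\sigma_D\le1/M,\qquad e^{-M}\le\eta\le\epsilon^2P^{-14}. \tag{2}$$
Assumptions 1 and 2 and condition (2) are in force unless stated otherwise. We have not optimized the exponents.

## 3 Related Works

Ziyin (2024), Chen et al. (2023) and Joudaki et al. (2026) describe invariant sets that trap training. Zhao et al. (2025) characterize such sets using control theory. Ziyin et al. (2025) introduced the method analyzed here, without a bound on its escape time.

Ge et al. (2015) and Jin et al. (2021) obtain polynomial-time escape by repeatedly injecting isotropic noise. The latter need $\tilde O(\epsilon^{-4})$ stochastic gradients. Ramaswamy and Solanki (2026) also add noise to every coordinate. Daneshmand et al. (2018) assume that stochastic gradients correlate with the most negative curvature direction, and verify this for learning half-spaces. Fang et al. (2019) obtain the better rate $\tilde O(\epsilon^{-3.5})$ by assuming that the noise is dispersed.

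Qiu et al. (2026) remove excitation assumptions. Their conclusion is asymptotic and requires an initialization with a density. Such conclusions do not imply efficiency, since randomly initialized gradient descent can take exponential time (Du et al., 2017). To our knowledge, Theorem 3 is the first polynomial bound for general analytic losses that neither injects noise in all directions nor assumes that the unstable direction is excited.

We borrow several ideas:

- Qiu et al. freeze the minibatches and place the trapped points on a Lipschitz graph by a Lyapunov–Perron argument. Theorem 1 runs such an argument on polynomial coefficients.
- Theorem 2 follows the strategy of Katz and Rogers (2018) for the polynomial Wolff axioms: select one curve per parameter, bound a Jacobian below, and apply Bézout's theorem. We need different curves and explicit dependence on dimension and degree.
- The use of slow entropy growth to obtain approximate invariance comes from random walk theory (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).
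- Lemma 2 uses the interpolating vector fields of Gelfreich and Vieiro (2018).
- The final step of Theorem 3 is the "improve or localize" argument of Jin et al.

## 4 Every Trap Lies Near a Hypersurface

A reflection symmetry confines training to its mirror. Our first result finds a substitute for the mirror at an arbitrary saddle.

Call $\bar\theta$ *unstable* if $\|\bar\theta\|\le R$ and the least eigenvalue of $\nabla^2F(\bar\theta)$ is at most $-\lambda$. Let $e$ be a corresponding unit eigenvector. For a sequence $\Omega$ of minibatches, the *trap* $\mathcal T(\Omega)$ is the set of starting points whose iterates stay within $2r$ of $\bar\theta$ at times $0,\dots,T_e$.

**Theorem 1.** *Let $\|a\|\le1$ and let $\bar\theta$ be unstable. With probability at least $1/2$ over $\Omega$, there is a real polynomial $\Psi$ such that*

1. *$|\Psi|\le1$ and $\|\nabla\Psi-e\|\le Q^{-3}$ on the complex ball of radius $3r$ about $\bar\theta$;*
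2. *$|\Psi|\le\exp(-Q^{24})$ on $\mathcal T(\Omega)$.*

No spectral gap is required, and $\bar\theta$ need not be near an exact critical point. The complex bound lets us extrapolate from the steps SGD typically takes to a run of pure weight decay, where the dynamics are linear.

## 5 Removing Traps with a Static Bias

### 5.1 Hidden Directions

Under pure decay, the weights follow $a+A^t\theta$, and the normal of a transported hypersurface is multiplied by $A^{-1}$ at each step. Noise fails to cross the hypersurface if it stays orthogonal to this normal. Put $N=Q^{10}$ and $\delta=\exp(-Q^{12})$.

**Definition 1.** The pair $(a,A)$ *hides a direction from* a vector field $g$ if there are $\|\theta\|\le R+1$ and $\|\psi\|\le2$ such that $\|\psi^T\partial g(a+\theta)\|\ge1/Q$ and
$$|\psi^TA^{N-t}g(a+A^t\theta)|\le\delta\qquad\text{for }t=0,\dots,N-1. \tag{3}$$

The first condition excludes directions that barely affect the model. To see how the definition includes symmetry, take $a=0$ and $D=I$, and let $g$ be the gradient of a loss invariant under a reflection $I-2\Pi$. Then (3) holds exactly whenever $\Pi\theta=0$ and $\Pi\psi=\psi$.

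**Theorem 2.** *For any fixed $Q$-regular vector field $g$, the probability that $\|a\|\le1$ and $(a,A)$ hides a direction from $g$ is at most $e^{-Q/2}$.*

The difficulty is that $\theta$ and $\psi$ may depend on $(a,A)$. The bias randomizes the $d$ velocities of the weights, and $D$ randomizes the $d$ velocities of the normal. If many perturbations hid a direction, a thin neighborhood of the hypersurface $\{(w,\psi):\psi^Tg(w)=0\}$ would contain curves with a large set of velocities. We show that its volume is too small for this.

### 5.2 Escape Time

**Proposition 1.** *With probability at least $1-e^{-M}$ over $(a,D)$, we have $\|a\|\le M\sigma_0$, and the following holds for all unstable $\bar\theta$ simultaneously. SGD started at $\bar\theta$ moves farther than $r$ from $\bar\theta$ within $2T_e$ steps with probability at least $1/P$.*

Movement on this scale must on average be paid for by a decrease in the loss. This gives the main result.

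**Theorem 3.** *Let $T=\lceil P^7/(\eta\epsilon^2)\rceil$. With probability at least $1-e^{-M}$ over $(a,D)$, the following holds for every $\theta_0$ with $F(\theta_0)\le\Delta$. If $t$ is uniform on $\{0,\dots,T-1\}$, then with probability at least $1-1/M$,*
$$\|\nabla F(\theta_t)\|\le\epsilon,\qquad\nabla^2F(\theta_t)\succeq-\sqrt\epsilon\,I,\qquad\|\theta_t\|\le R .$$
*At the largest learning rate allowed by (2), $T=M^{O(1)}\epsilon^{-4}$.*

### 5.3 Hyperparameter Remark

By (2), the cost of a smaller perturbation is polynomial in $\log(1/\sigma_0)$ and $\log(1/\sigma_D)$. However, neither parameter can be zero, and some noise assumption is needed.

**Proposition 2.** *Theorem 3 becomes false if $\sigma_0=0$, if $\sigma_D=0$, or if Assumption 2 is dropped. In each case there is an example in which no iterate is ever $\epsilon$-second-order stationary.*

The experiments of Ziyin et al. (2025) use $\sigma_D=0$. A guarantee for all models, initializations and accuracies requires their advanced variant.

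## 6 Applications

**The original objective.** Let $F_0(w)=L(w)+\gamma\|w\|^2$ be the loss with ordinary weight decay, and let $w_t=a+\theta_t$.

**Corollary 1.** *If $\sigma_0=\sigma_D=e^{-M}$, then on the event in Theorem 3, $w_t$ is $4\epsilon$-second-order stationary for $F_0$.*

**Recovery from collapse.** Suppose the weights form a matrix $W\in\mathbb R^{n\times m}$ with $m>n$, and $L(W)=\mathcal L(WW^T)$ with $\mathcal L$ smooth and convex. This includes sufficiently wide two-layer linear networks, after stacking the layers.

**Corollary 2.** *In the setting of Corollary 1, every $W^*$ satisfies*
$$F_0(W_t)-F_0(W^*)\le2\epsilon(R+1)+\sqrt\epsilon\,\|W^*\|_F^2 .$$

Training therefore reaches an approximate global minimum in polynomial time, even from the total collapse $W=0$.

**Continual learning.** Each task starts where the previous one ended, so a random initialization cannot be assumed. Take $\ell=\frac12(w^2-y)^2$ with ordinary weight decay and small $\eta$. A first task with $y\in[-\frac32,-\frac12]$ multiplies $|w|$ by at most $1-\eta$ per step. A second task with $y\in[\frac12,\frac32]$ multiplies it by at most $1+3\eta$. Undoing $T_1$ steps of the first task takes at least $T_1/3$ steps. With syre, the bound of Theorem 3 depends on the past only through the bound $\Delta$ on the loss at the start of the new task.

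## 7 Conclusion

One static perturbation, together with noise whose directions are unrestricted, lets SGD escape all strict saddles of an analytic loss in polynomial time. This covers traps that no symmetry explains.

The result has limits. The polynomial has a very large degree, and the learning rate is small. ReLU networks are not covered, nor are discrete labels with batches that are never empty. A collapsed state that is a nondegenerate local minimum survives any sufficiently small perturbation, and the theorem does not claim escape from it.

## A Theoretical Concerns

### A.1 Conventions and Lemmas

Numerical inequalities hold once $M$ exceeds an absolute constant. We work on the event $\|a\|\le1$. Put
$$\mu=\eta\gamma,\qquad k=Q^{13},\qquad\Gamma=Q^{24}.$$
Since $\gamma\ge2/M$, we have $e^{-2M}\le\mu\le Q^{-22}$. The diagonal entries $\alpha_i$ of $A$ lie in $[1-3\mu,1-\mu]$. Also $\eta\le r^3$ and $\eta Q^{32}\le r$.

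By Cauchy's estimates, the first three derivatives of an $M$-regular map are bounded by $Q/4$ within complex distance $3/Q$ of the ball $\|w\|\le R+2$. Write (1) as $\theta_{t+1}=\theta_t-\eta G(\theta_t,\xi_t)$, where $G=2\gamma D\theta+B\nabla\ell(a+\theta,\xi)$. Within complex distance $1/Q$ of the ball $\|\theta\|\le R+1$,
$$\begin{gathered}\|G\|,\ \|\partial G\|,\ \|\partial^2G\|,\ \|\nabla F\|,\ \|\nabla^2F\|\le Q,\\ \|\mathbb EG-\nabla F\|,\ \|\mathbb E\,\partial G-\nabla^2F\|\le\eta Q.\end{gathered} \tag{4}$$

**Lemma 1.** *Let $n\ge4$ and $0<\nu\le1$.*

1. *Let $\varphi$ be holomorphic with $|\varphi|\le1$ on ${\rm Re}\,\zeta>0$, and let $\zeta_1,\dots,\zeta_n\in[1,S]$ be $\nu$-separated. Then on $[1,S]$,*
$$|\varphi|\le e^{-n/S}+2n(2S/\nu)^n\max_j|\varphi(\zeta_j)|.$$
2. *Let $\varphi$ be holomorphic with $|\varphi|\le1$ on $|s|<3$. If $|\varphi|\le(\nu/30)^n$ at $n$ points of $[0,1]$ that are $\nu$-separated, then $|\varphi|\le2e^{-n/5}$ on $[0,1]$.*
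3. *If $\varphi$ is holomorphic with $|\varphi|\le1$ on $|s|<3$, and $|\varphi|\le2e^{-n/5}$ on $[0,1]$, then $|\varphi'(0)|\le5e^{-n/10}$.*

*Proof.* Let $b_j(\zeta)=(\zeta-\zeta_j)/(\zeta+\zeta_j)$. Then $|b_j|\le1$ on the half-plane, $|b_j|\le e^{-1/S}$ on $[1,S]$, and $|b_j(\zeta_i)|\ge\nu/(2S)$ for $i\ne j$. The interpolant
$$\chi=\sum_i\varphi(\zeta_i)\prod_{j\ne i}\frac{b_j}{b_j(\zeta_i)}$$
is bounded by $\iota=n(2S/\nu)^n\max_j|\varphi(\zeta_j)|$. Since $\varphi-\chi$ vanishes at each $\zeta_j$, the Schwarz lemma gives $|\varphi-\chi|\le(1+\iota)\prod_j|b_j|$. This proves part 1.

For part 2, substitute $s=3/(\zeta+1)-1/2$. This maps the half-plane into $|s|<3$ and maps $[1,5]$ onto $[0,1]$ as a contraction. Part 1 gives the bound $e^{-n/5}+2n3^{-n}\le2e^{-n/5}$.

For part 3, let $m=2e^{-n/5}\le 1$. Cauchy's estimate gives $|\varphi''|\le1/2$ on $[0,1]$. Taylor's formula then gives $|\varphi'(0)|\le2m/s+s/4$ for $0<s\le1$. Take $s=\sqrt m$. ∎

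For a minibatch $\xi$, let $q_w(s)$ be the polynomial of degree at most $k$ whose value at $s=j$, for $j=0,\dots,k$, is the $j$-th iterate of $w$ under $w\mapsto w-\eta\nabla\ell(w,\xi)$. Define
$$g_\xi(w)=-q_w'(0)/\eta .$$
This vector field does not depend on $(a,D)$.

**Lemma 2.** *The field $g_\xi$ is $Q$-regular. For real $\|w\|\le R+2$ and complex $|s|\le3k$,*
$$\|q_w(s)-w\|\le r,\qquad\|\partial g_\xi(w)-\nabla^2\ell(w,\xi)\|\le r .$$

*Proof.* Let $w$ be within complex distance $2/Q$ of the ball. For $1\le m\le k$, let $\Delta_m$ be the $m$-th forward difference of its iterates at $j=0$.

Regard $\eta$ temporarily as complex, with $|\eta|\le Q^{-15}$. The first $k$ iterates stay within $1/Q$ of $w$, so $\Delta_m$ is holomorphic in $\eta$ and bounded by $2^m$. Each application of the operator $\varphi\mapsto\varphi\circ({\rm id}-\eta\nabla\ell)-\varphi$ raises the order of vanishing at $\eta=0$ by at least one. Thus $\Delta_m$ vanishes to order $m$, and the Schwarz lemma gives $\|\Delta_m\|\le(2\eta Q^{15})^m$.

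Newton's formula is $q_w(s)=w+\sum_{m=1}^k\binom sm\Delta_m$, and $|\binom sm|\le(4k)^m$. Hence $\|q_w(s)-w\|\le\eta Q^{29}$. Moreover, $q_w'(0)=\sum_m(-1)^{m-1}\Delta_m/m$ and $\Delta_1=-\eta\nabla\ell$, so $\|g_\xi-\nabla\ell\|\le\eta Q^{31}$. This proves regularity, and Cauchy's estimate gives the derivative bound. ∎

### A.2 Proof of Theorem 1

If the trap is empty, take $\Psi=e^T(\theta-\bar\theta)$. Otherwise fix one trajectory $\theta_t^*$ that starts in it. Use the moving coordinates $z=(\theta-\theta^*_t)/(10r)$, written in an orthonormal eigenbasis of $H=\nabla^2F(\bar\theta)$ whose first vector is $e$. Trapped trajectories satisfy $\|z\|\le1/2$.

**Step 1: the dynamics are nearly diagonal.** Group the steps into blocks of length $m=\lceil r/\eta\rceil$, and put $\tau=\eta m\in[r,2r]$. We use $n=\lceil4\Gamma/(\lambda\tau)\rceil$ blocks. Then $n\tau\le5\Gamma/\lambda$, so $nm\le T_e$. Write the map of block $i$ as
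$$\phi_i(z)=\Lambda z+E_i(z),\qquad\Lambda=I-\tau H,\qquad E_i(0)=0 .$$
The matrix $\Lambda$ is diagonal and positive. Its largest entry is $\Lambda_1\ge1+\tau\lambda$, so $\Lambda_1^{-n}\le e^{-2\Gamma}$.

Distances grow by at most $e^{\tau Q}\le2$ during a block. A complex trajectory starting in $\|z\|_\infty\le2d$ therefore stays within $Qr$ of $\bar\theta$ during that block. Expanding $\partial\phi_i=\prod_t(I-\eta\,\partial G(\theta_t,\xi_t))$ and using (4) gives, on this polydisc,
$$\|\partial E_i\|\le\tau^2Q^2+\tau Q^2r+\tau\eta Q+Y_i\le4\tau Q^2r+Y_i,$$
where
$$Y_i=\Big\|\eta\sum_{t\in\text{block }i}\big(\partial G(\bar\theta,\xi_t)-\mathbb E\,\partial G(\bar\theta,\xi)\big)\Big\|.$$
Independence gives $\mathbb EY_i\le\eta Q\sqrt{md}\le\tau Q^2r$, using $\eta\le r^3$. With probability at least $1/2$, we thus have $\sum_iY_i\le2n\tau Q^2r$. Assume this from now on.

For a power series, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. By Cauchy's estimates, it is at most twice the supremum on $\|z\|_\infty\le2d$. Each component of $E_i$ therefore has norm at most $\varepsilon_i=4d^{3/2}\sup\|\partial E_i\|$, and
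$$\sum_i\varepsilon_i\le24d^{3/2}n\tau Q^2r\le\Gamma Q^3/P .$$

Let $K=2\Gamma$. For a polynomial $p$ of degree at most $K$, put $\mathcal E_ip=p\circ\phi_i-p\circ\Lambda$. Since $(\Lambda_1+\varepsilon_i)^K\le2$, expanding each monomial gives $\|\mathcal E_ip\|_1\le2K\varepsilon_i\|p\|_1$. In particular,
$$\sum_i\|\mathcal E_i\|\le Q^{-4}. \tag{5}$$

**Step 2: a polynomial that grows at the top rate.** We seek polynomials $\Psi_i=z_1+\Xi_i$ of degree at most $K$, for $0\le i\le n$, such that
$$[\Psi_{i+1}\circ\phi_i]_{\le K}=\Lambda_1\Psi_i . \tag{6}$$
The brackets denote truncation at degree $K$. Let $c_{i,\kappa}$ be the coefficient of $z^\kappa$ in $\Xi_i$, and let $f_{i,\kappa}$ be its coefficient in $\mathcal E_i\Psi_{i+1}/\Lambda_1$. Equation (6) reads
$$c_{i,\kappa}=(\Lambda^\kappa/\Lambda_1)\,c_{i+1,\kappa}+f_{i,\kappa},\qquad\Lambda^\kappa=\prod_l\Lambda_l^{\kappa_l}.$$

Treat the $f_{i,\kappa}$ as given. If $\Lambda^\kappa\le\Lambda_1$, solve backward from $c_{n,\kappa}=0$. Otherwise solve forward from $c_{0,\kappa}=0$. In both cases $|c_{i,\kappa}|\le\sum_j|f_{j,\kappa}|$.

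This defines an affine map on tuples $(\Xi_i)$. In the norm $\max_i\|\Xi_i\|_1$, inequality (5) bounds both its Lipschitz constant and its value at zero by $Q^{-4}$. Its fixed point solves (6) and satisfies $\|\Xi_i\|_1\le2Q^{-4}$.

**Step 3: conclusion.** On $\|z\|_\infty\le1/2$, the terms discarded in (6) total at most $2^{-K}\|\mathcal E_i\Psi_{i+1}\|_1$. Iterating (6) along a trapped trajectory that starts at $z$ gives
$$|\Psi_0(z)|\le2\Lambda_1^{-n}+2Q^{-4}2^{-K}\le e^{-\Gamma}.$$
On the same polydisc, $\|\nabla\Xi_0\|\le\|\Xi_0\|_1$, because $j2^{1-j}\le1$ for integers $j\ge1$. The complex ball of radius $3r$ about $\bar\theta$ corresponds to a subset of this polydisc. Hence $\Psi(\theta)=10r\,\Psi_0(z)$ has the required properties. ∎

### A.3 Proof of Theorem 2

Write $p=(a,\alpha)\in\mathbb R^{2d}$, restricted to $\|a\|\le1$ and $\alpha\in[1-3\mu,1-\mu]^d$. The density of $p$ is at most $(\sigma_0\sigma_D\mu)^{-d}\le e^{4M^2}\le e^{Q/2}$. It suffices to show that the parameters hiding a direction have volume at most $e^{-Q}$.

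**Step 1: localization.** Suppose $p$ hides a direction, with witness $(\theta,\psi)$. Put $\rho=Q^{-11}$. Choose $w^0$ from a fixed $\rho$-net of the ball of radius $R+2$ so that $\|a+\theta-w^0\|\le\rho$. If $|\psi_i|\ge\delta$, write
$$\psi_i=\psi_i^0\omega_i,\qquad\omega_i\in[1,1+\rho],\qquad\psi_i^0\in\{\pm\delta(1+\rho)^j:j\ge0\}.$$
Otherwise put $\psi_i^0=0$ and $\omega_i=1$. There are at most $Q^{37d}\le e^{Q^2}$ possible pairs $(w^0,\psi^0)$. Fix one that occurs. We will show that its parameters have volume at most $2e^{-2Q^2}$, which is enough.

Define
$$h(w,\omega)=\sum_i\psi_i^0\omega_ig_i(w),$$
and obtain $\hat h$ by replacing $g$ with its Taylor polynomial of degree $Q^{12}$ at $w^0$. Let $\mathcal U$ be the real ball of radius $2Q^{-5}$ about $X^*=(w^0,\mathbf 1)$. On $\mathcal U$, Cauchy's estimates give $|h-\hat h|\le\delta$, $\|\partial g\|\le2Q^2$ and $\|\partial^2g\|\le16Q^3$.

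For one witness, choose a unit vector $v$ with $\psi^T\partial g(a+\theta)v\ge1/Q$. Throughout $\mathcal U$, the derivative of $h$ in the direction $(v,0)$ is at least $1/Q-O(Q^{-2})\ge1/(2Q)$. Integrating along lines in this direction gives
$${\rm vol}\,Z\le Q^9\delta,\qquad Z=\{X\in\mathcal U:|\hat h(X)|\le2Q^7\delta\}. \tag{7}$$

**Step 2: an algebraic choice of curves.** For $z=(\theta,\omega)\in\mathbb R^{2d}$, define
$$X_t(p,z)=(a+A^t\theta,\ A^{N-t}\omega),$$
$$V(p,z)=\sum_{t<N}\Big(Q^{20}\|X_t-X^*\|^2+\frac{\hat h(X_t)^2}{Q^4\delta^2}\Big).$$
The polynomial $V$ has degree at most $Q^{23}$. At a witness, $\|X_t-X^*\|\le Q^{-10}$, because $\|A^j-I\|\le3Q^{-12}$ for $j\le N$. Also $|\hat h(X_t)|\le2\delta+\sqrt d\,Q\delta\le Q^2\delta$ by (3). The parameters under consideration therefore lie in the closed set
$$\mathcal B=\{p:\min_zV(p,z)\le2N\}.$$
Conversely, $V\le4N$ implies $X_t\in Z$ for all $t<N$. Through the term $t=0$, it also implies $\|z\|\le3Q$ and $\omega_i\ge1/2$.

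The term $t=0$ makes $V$ grow at least quadratically in $z$, uniformly in $p$. Hence, for every sufficiently small $s\in\mathbb R^{2d}$ and every $p\in\mathcal B$, the function $V-s^Tz$ has a minimizer with $V\le4N$. By the theorems of Sard and Fubini, we can fix such an $s$ that is a regular value of $\nabla_zV(p,\cdot)$ for almost every $p$.

The solutions of $\nabla_zV=s$ with invertible $\nabla_z^2V$ are covered by countably many graphs of smooth functions of $p$. After discarding a null set, we can thus split $\mathcal B$ into countably many Borel pieces and choose $z(p)$ on each as the restriction of such a function, with
$$\nabla_zV(p,z(p))=s,\qquad V(p,z(p))\le4N .$$

Let $Y:\mathbb R^{4d}\to\mathbb R^{2d}$ be a polynomial map of degree at most $N+1$, and put $\tilde Y(p)=Y(p,z(p))$. Suppose $\tilde Y(p)=y$ and $\det\partial\tilde Y(p)\ne0$. Taking a Schur complement shows that $(p,z(p))$ is a nondegenerate solution of the $4d$ equations $\nabla_zV=s$, $Y=y$. By Bézout's theorem, the number of nondegenerate solutions is at most the product of the degrees, hence at most $Q^{92d}\le e^{Q^2}$. The area formula gives
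$$\int_{\mathcal B}|\det\partial\tilde Y|\,dp\le e^{Q^2}\,{\rm vol}\,\tilde Y(\mathcal B). \tag{8}$$

First apply (8) to the map that replaces the coordinate $p_j$ of $p$ by $z_i$. Its determinant is $\partial z_i/\partial p_j$, and its image has volume at most $6Q\cdot4^d$. Summing over $i,j$ gives $\int_{\mathcal B}\|\partial z\|\le e^{2Q^2}$. Outside a subset of volume $e^{-2Q^2}$, therefore,
$$\|\partial z(p)\|\le e^{4Q^2}. \tag{9}$$

**Step 3: the curves spread out.** Fix $p$ satisfying (9). Let subscripts denote partial Jacobians of $z(p)=(\theta,\omega)$. Differentiation gives $\det\partial\tilde X_t=\det(A^{N-t})\,J(t)$, where
$$J(t)=\det\begin{pmatrix}I+A^t\theta_a&A^t\big(\theta_\alpha+tA^{-1}{\rm diag}\,\theta\big)\\ \omega_a&\omega_\alpha+(N-t)A^{-1}{\rm diag}\,\omega\end{pmatrix}.$$
With $p$ fixed, this formula defines an entire function of $t$.

Put $t=(\zeta-1)/\mu$. For ${\rm Re}\,\zeta>0$ we have $\|A^t\|\le e^4$ and $|t|\le|1+\zeta|/\mu$. The matrix then has norm at most $e^{5Q^2}|1+\zeta|$. Thus
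$$\varphi(\zeta)=J(t)\big/\big(e^{5Q^2}(1+\zeta)\big)^{2d}$$
is holomorphic and bounded by $1$ on the half-plane.

For real $\zeta\in[Q^4-1,Q^4]$, we have $\|A^t\|\le e^{2-Q^4}$. Replacing $A^t$ by zero changes $J(t)$ by at most $2d\,e^{2-Q^4}e^{11Q^3}\le1/2$. The resulting determinant is
$$\det\big(\omega_\alpha+(N-t)A^{-1}{\rm diag}\,\omega\big).$$
This is a polynomial of degree $d$ in $t$ whose leading coefficient has modulus at least $2^{-d}$. The variable $t$ ranges over an interval of length $1/\mu>4d$, so some $t$ is at distance at least $2$ from all the roots. At that point $|J|\ge1/2$, and hence $|\varphi|\ge e^{-Q^4}$.

Apply Lemma 1(1) with $S=Q^4$ and the $N$ points $\zeta=1+\mu t$, for $t=0,\dots,N-1$. It gives
$$e^{-Q^4}\le e^{-Q^6}+e^{2Q^{11}}\max_{t<N}|J(t)| .$$
Since $\det A^{N-t}\ge1/2$, we obtain $\sum_{t<N}|\det\partial\tilde X_t|\ge e^{-3Q^{11}}$.

**Step 4: comparing volumes.** Each $\tilde X_t$ maps $\mathcal B$ into $Z$. By (7) and (8),
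$${\rm vol}\,\mathcal B\le e^{-2Q^2}+e^{3Q^{11}}Ne^{Q^2}Q^9\delta\le2e^{-2Q^2}.\qquad∎$$

### A.4 Proof of Proposition 1

Call $\xi$ *exceptional* if $(a,A)$ hides a direction from $g_\xi$ in case (a), or from one of the fields $\nabla f_l(\cdot,x)$, $l\le b$, in case (b).

Gaussian concentration gives $\Pr(\|a\|>M\sigma_0)\le e^{-M^2/8}$. Combine this with Theorem 2, Fubini's theorem and Markov's inequality. With probability at least $1-e^{-M}$ over $(a,D)$,
$$\|a\|\le M\sigma_0\le1,\qquad\Pr_\xi(\xi\text{ is exceptional})<Q^{-3}. \tag{10}$$
Fix such a pair. Suppose that, from some unstable $\bar\theta$, SGD stays within distance $r$ for $2T_e$ steps with probability greater than $1-1/P$. We will contradict (10).

**The unstable direction affects many minibatches.** Since $D\succeq I/2$, we have $e^T\nabla^2L(a+\bar\theta)e\le-\gamma\le-2/M$. In case (a), the bound $\|\nabla^2\ell\|\le Q$ then gives, with probability at least $Q^{-2}$,
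$$|e^T\nabla^2\ell(a+\bar\theta,\xi)e|\ge2/Q. \tag{11a}$$
In case (b), $\|f-y\|\le\sqrt{2M}\le M$, so $e^T\nabla^2\ell\,e\ge-M^2\max_l|e^T\nabla^2f_l\,e|$. The maximum thus has mean at least $2/M^3$. With probability at least $Q^{-2}$,
$$\max_l|e^T\nabla^2f_l(a+\bar\theta,x)e|\ge2/Q. \tag{11b}$$

**Case (a): empty batches.** Put $S_\xi\theta=\theta-\eta\nabla\ell(a+\theta,\xi)$, so that one step is $AS_\xi$. For the analysis only, start a second run uniformly in the cube centered at $\bar\theta$ with side $(r/d)e^{-4PQ/\lambda}$, using the same minibatches. Distances grow by at most $1+\eta Q$ per step. The second run therefore stays within $2r$ of $\bar\theta$ for $2T_e$ steps with probability at least $1-1/P$.

Let $\nu_t$ be its law at time $t$, and put $T_1=\lfloor r/(2\eta Q)\rfloor$. Then $P^{12}/\lambda\le T_1\le T_e$. For $t\le T_1$, the measure $\nu_t$ has a bounded density supported within $r$ of $\bar\theta$. Its differential entropy is thus at most $0$. The initial entropy is at least $-PQ^2/(2\lambda)$.

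Each step is injective on this ball, with log-determinant at least $-2\eta Qd$. Consequently
$${\rm Ent}(\nu_{t+1})\ge{\rm Ent}(\nu_t)-2\eta Qd+I_t,\qquad I_t=\mathbb E_\xi\,{\rm KL}(AS_\xi\nu_t\,\|\,\nu_{t+1}),$$
where maps act on measures by pushforward. Summing gives $\sum_{t<T_1}I_t\le PQ^2/\lambda$. Some window of $N$ consecutive steps therefore has $I_t\le P^{-10}$ throughout. Renumber time so that it begins at $0$.

Pinsker's inequality gives $\mathbb E_\xi{\rm TV}(AS_\xi\nu_t,\nu_{t+1})\le P^{-5}$ for $t<N$. The empty batch has probability at least $1/M$ and $A$ is invertible, so
$${\rm TV}(A\nu_t,\nu_{t+1})\le MP^{-5},\qquad\mathbb E_\xi{\rm TV}(S_\xi\nu_t,\nu_t)\le2MP^{-5}.$$
For all $\xi$ outside a set of probability $1/P$, we thus have ${\rm TV}(S_\xi\nu_t,\nu_t)\le P^{-2}$ for every $t<N$. Fix such a $\xi$. Pushforward does not increase total variation, so the triangle inequality gives
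$${\rm TV}(A^{N-t}S_\xi^jA^t\nu_0,\ \nu_N)\le(N+k)P^{-2}\le1/P\qquad(t<N,\ j\le k). \tag{12}$$

The minibatches $\Omega$ after the window are independent of the state at its end, and $\mathbb E_\Omega\,\nu_N(\mathcal T(\Omega))\ge1-1/P$. We can therefore fix an $\Omega$ for which Theorem 1 supplies $\Psi$ and $\nu_N(\mathcal T(\Omega))\ge1-2/P$. Since $3N(k+1)/P<1$, (12) and a union bound give a point $\theta$ within $r$ of $\bar\theta$ such that
$$A^{N-t}S_\xi^jA^t\theta\in\mathcal T(\Omega)\qquad\text{for all }t<N,\ j\le k .$$

For each $t<N$, consider
$$\varphi(s)=\Psi\big(A^{N-t}(q_{a+A^t\theta}(ks)-a)\big),\qquad|s|<3 .$$
By Lemma 2, the argument of $\Psi$ is within $r$ of $A^N\theta$, and hence within $3r$ of $\bar\theta$. Thus $|\varphi|\le1$. Also $|\varphi(j/k)|\le e^{-\Gamma}\le(30k)^{-k}$ for $j\le k$. Parts 2 and 3 of Lemma 1 give $|\varphi'(0)|\le5e^{-k/10}\le\eta\delta$. On the other hand,
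$$\varphi'(0)=-k\eta\,\psi^TA^{N-t}g_\xi(a+A^t\theta),\qquad\psi=\nabla\Psi(A^N\theta).$$
Hence (3) holds for $g_\xi$.

If $\xi$ also satisfies (11a), then Theorem 1 and Lemma 2 give
$$\|\psi^T\partial g_\xi(a+\theta)\|\ge2/Q-Q^{-2}-2Qr-2r\ge1/Q .$$
Exceptional minibatches therefore have probability at least $Q^{-2}-1/P$, contradicting (10).

**Case (b): noisy labels.** Start at $\theta_0=\bar\theta$ and let $\Omega=(\xi_N,\xi_{N+1},\dots)$. As above, fix an $\Omega$ for which Theorem 1 supplies $\Psi$ and $\Pr(\theta_N\in\mathcal T(\Omega))\ge1-2/P$. With probability at least $1-4/P$ over the inputs $x_0,\dots,x_{N-1}$, the conditional probability of $\theta_N\in\mathcal T(\Omega)$ is at least $1/2$. Fix such inputs.

The residuals $u_t=f(a+\theta_t,x_t)-y_t$ form a vector $u\in\mathbb R^{bN}$ of norm at most $U=M\sqrt N$. Conditioning successively shows that its density is at most $e^{MN}$. We have $\theta_N=\Theta(u)$, where $\Theta(u)=\vartheta_N$ is defined by
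$$\vartheta_0=\bar\theta,\qquad\vartheta_{t+1}=A\vartheta_t-\eta B\sum_lu_{t,l}\nabla f_l(a+\vartheta_t,x_t).$$
For complex $\|u\|\le7U$, this recursion moves at most $\eta Q^{17}\le r$ in total. Thus $\Phi=\Psi\circ\Theta$ is holomorphic and bounded by $1$ there.

In the real ball of radius $U$, the set $\{|\Phi|\le e^{-\Gamma}\}$ has volume at least $e^{-MN}/2$. Take any $u_*$ in this ball. Polar coordinates about $u_*$ give a segment from $u_*$ to the boundary on which the set has relative length at least
$$\frac{e^{-MN}}{2bN(2U)^{bN}}\ge e^{-Q^{11}/2}.$$
Parametrize the segment by $[0,1]$. The set then contains $k$ points separated by $\nu=e^{-Q^{11}/2}/(2k)$, and $e^{-\Gamma}\le(\nu/30)^k$. Lemma 1(2) gives $|\Phi(u_*)|\le2e^{-k/5}$.

Since $u_*$ was arbitrary, Lemma 1(3) bounds each partial derivative of $\Phi$ at $0$ by $5e^{-k/10}\le\eta\delta$. These derivatives are
$$\frac{\partial\Phi}{\partial u_{t,l}}(0)=-\eta\,\psi^TA^{N-t}\nabla f_l(a+A^t\bar\theta,x_t),\qquad\psi=A^{-1}B\,\nabla\Psi(A^N\bar\theta).$$
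The vector $\psi$ does not depend on the inputs, and $\|\psi-e\|\le2Q^{-3}$.

For each $t$, the resulting inequalities involve only $x_t$, and they hold with probability at least $1-4/P$. The inputs are identically distributed. A single input $x$ therefore satisfies (3), for every field $\nabla f_l(\cdot,x)$, with probability at least $1-4N/P$. If it also satisfies (11b), then $\|\psi^T\nabla^2f_l(a+\bar\theta,x)\|\ge1/Q$ for some $l$. Exceptional minibatches have probability at least $Q^{-2}-4N/P$, again contradicting (10). ∎

### A.5 Proof of Theorem 3

Fix $(a,D)$ as in Proposition 1. We have $\eta T\ge P^7/\lambda^4$, $\eta^2T\le2P^{-7}$ and $2T_e\le T$. Let $s$ be the first time at which $F(\theta_t)>\Delta+1$. For $t<s$ we have $\|\theta_t\|\le R$, and (4) gives
$$F(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|^2+\eta\zeta_t+\eta^2Q^3 .$$
Here $\zeta_t=-\nabla F^T(G-\mathbb EG)$ is a martingale difference bounded by $2Q^2$. Over $2T$ steps the last term contributes at most $1/2$. Kolmogorov's maximal inequality gives the first bound below, and taking expectations gives the second:
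$$\Pr(s\le2T)\le32\eta^2TQ^4\le P^{-6},\qquad\eta\sum_{t<2T}\mathbb E\big[\|\nabla F(\theta_t)\|^2\,1_{t<s}\big]\le Q. \tag{13}$$
For uniform $t<T$, it follows that
$$\Pr\big(t<s,\ \|\nabla F(\theta_t)\|>\epsilon\big)\le Q/(\eta T\epsilon^2)\le P^{-6}.$$

Let $m_t=\max_{j\le2T_e}\|\theta_{(t+j)\wedge s}-\theta_{t\wedge s}\|$ and $\tau=2\eta T_e\le4P/\lambda$. Split each displacement into the full gradients, a martingale, and the bias bounded in (4). Apply Cauchy–Schwarz and (13) to the first part and Doob's inequality to the second. For uniform $t<T$,
$$\mathbb E\,m_t^2\le\frac{3\tau^2Q}{\eta T}+12\eta\tau Q^2+3(\eta\tau Q)^2\le\frac{r^2}{2P^2}.$$

If $t<s$ and $\theta_t$ is unstable, Proposition 1 and the Markov property show that, with conditional probability at least $1/P$, either $m_t>r$ or $s\le2T$. Therefore
$$\Pr(t<s,\ \theta_t\text{ unstable})\le P\big(\tfrac12P^{-2}+P^{-6}\big)\le1/P .$$
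The total failure probability is at most $1/P+2P^{-6}\le1/M$. ∎

### A.6 Proof of Proposition 2

Take $\ell=\frac12(\|w\|^2-y)^2$, $\gamma=1/20$ and $B=I$. In the first two examples, $y$ is uniform on $[\frac12,\frac32]$.

If $a=0$, then $\theta=0$ is fixed by every step, and $\nabla^2F(0)=-2I+2\gamma D\preceq-I$.

If $D=I$, take $d=2$ and $0<\|a\|\le1$. On the line $w=-sa/\|a\|$, the update is
$$s\mapsto s-\eta\big[2s(s^2-y)+2\gamma(s+\|a\|)\big].$$
For small $\eta$, this map is increasing on $[\frac12,\frac32]$ and moves both endpoints inward, so it preserves the interval. The curvature of $F$ across the line is $\kappa=2(s^2-1)+2\gamma$, and $\|\nabla F\|=\big|\kappa s+2\gamma\|a\|\big|$. Thus $\|\nabla F\|\le\gamma\|a\|$ forces $\kappa\le-\|a\|/30$. No iterate is $\epsilon$-second-order stationary when $\sqrt\epsilon<\|a\|/30$. This inequality holds with high probability for $\sigma_0=1/M$ and $\epsilon=M^{-4}$.

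Finally, take $d=1$ and $y\equiv1$. For $|a|\le1$, the derivative $F'=2w(w^2-1)+2\gamma D(w-a)$ changes sign on $|w|\le1/4$, and $F''\le-1$ there. Its zero is fixed by the update. ∎

### A.7 Proofs of Corollaries 1 and 2

We have $\nabla F(\theta)-\nabla F_0(a+\theta)=2\gamma((D-I)\theta-a)$. For $\|\theta\|\le R$ and $\|a\|\le Me^{-M}$, this has norm at most $4Me^{-M}$. The Hessians differ by at most $2e^{-M}$. Both quantities are at most $\epsilon$, because (2) gives $\epsilon\ge e^{-M/2}$. This proves Corollary 1.

Corollary 2 uses the rank-deficiency argument of Journée et al. (2010). Write $W=W_t$ and $K=\nabla\mathcal L(WW^T)+\gamma I$, so that $\nabla F_0(W)=2KW$. Since $m>n$, there is a unit vector $q$ with $Wq=0$. For any unit vector $v$, the second derivative of $F_0$ in the direction $vq^T$ is $2v^TKv$. Corollary 1 therefore gives $K\succeq-\sqrt\epsilon\,I$. By convexity,
$$F_0(W)-F_0(W^*)\le\langle K,\,WW^T-W^*W^{*T}\rangle\le2\epsilon\|W\|_F+\sqrt\epsilon\,\|W^*\|_F^2,$$
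and $\|W\|_F\le R+1$. ∎
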